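# A Short Proof of Exponential Convergence of Sample Average Approximation for a Class of Stochastic Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Xu (2010) that solutions of sample average approximated stochastic variational inequalities, when confined to a compact set, approach the true solution set with exponentially small failure probability. The mapping is assumed to be Hölder continuous, and the sample averages to satisfy exponential moment conditions. The proof uses Markov's inequality and one finite cover, with no uniform large deviation theorem and no sensitivity analysis. For independent and identically distributed samples, the original hypotheses suffice. For dependent samples, the theorem is false as printed. We prove it under a corrected sampling condition with two parts, and show by examples that neither part can be omitted.

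*Keywords*: Stochastic variational inequality; sample average approximation; exponential convergence; dependent sampling.

## 1. Introduction

This paper concerns the stochastic variational inequality problem of finding $x\in\mathcal K$ with

$$(y-x)^T\hat F(x)\ge 0\quad\forall\,y\in\mathcal K,\qquad \hat F(x):=\mathbb E[F(x,\xi)].\tag{1.1}$$

Here $\mathcal K\subset\mathbb R^n$, and $\xi$ is a random vector with values in $\Xi\subset\mathbb R^k$. The mapping $F:\mathcal K\times\Xi\to\mathbb R^n$ is continuous in $x$, and is measurable and integrable in $\xi$. The set $\mathcal K$ is usually closed and convex, but we use neither property.

Given a sample $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) of (1.1) asks for $x\in\mathcal K$ with

$$(y-x)^T\hat F^N(x)\ge 0\quad\forall\,y\in\mathcal K,\qquad \hat F^N(x):=\frac1N\sum_{j=1}^N F(x,\xi^j).\tag{1.2}$$

The sample need not be independent and identically distributed (iid). Let $X^*$ be the solution set of the true problem (1.1). The main theorem of Xu (2010, Theorem 2.1) concerns solutions $x^N$ of (1.2) that stay in a compact set. Under Hölder and moment conditions, it asserts that $\mathrm{Prob}\{d(x^N,X^*)\ge\epsilon\}$ decays exponentially in $N$.

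The proofs known to us have two stages. The first shows that $\hat F^N$ converges to $\hat F$ uniformly at an exponential rate. It combines pointwise bounds, a finite net and the continuity of $\hat F$; see Shapiro and Xu (2008, Theorem 5.1). The second shows that the solution set is stable under uniform perturbations. For this, (1.1) is rewritten as a generalized equation, and its residual is bounded away from zero outside a neighborhood of $X^*$. That bound takes another compactness argument and the closedness of the normal cone mapping; see Chen *et al.* (2019, Lemma 2.5). Xu (2010), Chen *et al.* (2019) and Cherukuri (2022) all combine uniform convergence with stability in this way.

We work with the inequalities directly. A point $z\in\mathcal K\setminus X^*$ violates (1.1) for some $y$. Outside an event of exponentially small probability, *the same* $y$ shows that no point near $z$ solves (1.2). Finitely many such neighborhoods cover a compact set of non-solutions, and the theorem follows. The whole argument is no longer than the first stage above, and the second stage is not needed.

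Excluding wrong points one neighborhood at a time is the method of Wald (1949) for maximum likelihood estimators. See also Huber (1967) for estimating equations and Bahadur (1960) for exponential rates. Combined with the bound of Chernoff (1952), it is the standard route to large deviation upper bounds on compact sets (Dembo and Zeitouni, 1998). In the SAA literature, Chen *et al.* (2019, proof of Theorem 2.4(a)) use it to exclude infeasible points. Our use of the averaged Hölder modulus comes from Shapiro and Xu (2008). The contributions here are (a) the use of a violated inequality to apply this method directly to (1.2), and (b) two counterexamples showing that the sampling hypothesis in Xu (2010) has to be corrected. As in that theorem, the existence of SAA solutions is not part of the conclusion, and the constants are not explicit.

We use the following notation. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $d(x,D):=\inf_{x'\in D}\|x-x'\|$, with $d(x,\emptyset)=\infty$. Where measurability is in question, Prob denotes outer probability. A sequence of events $A^N$ is called *rare* if there are $c,\beta>0$ such that $\mathrm{Prob}(A^N)\le ce^{-N\beta}$ for all $N\ge1$. It is enough to check this for large $N$, since $c$ can be increased. Subsets and finite unions of rare events are rare.

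## 2. Convergence Analysis of the SAA Problem

Section 2.1 states the hypotheses, and Section 2.2 contains the entire proof. Section 2.3 gives the counterexamples, and Section 2.4 records a variant for iid samples.

### 2.1. *Assumptions*

Fix a compact set $\mathcal X\subset\mathcal K$. The first assumption is the Hölder condition of Xu (2010, Assumption 2.2(b)).

**Assumption 2.1.** For each $i=1,\dots,n$, there are $\gamma_i>0$ and a measurable $\kappa_i:\Xi\to\mathbb R_+$ with

$$|F_i(x,\xi)-F_i(z,\xi)|\le\kappa_i(\xi)\|x-z\|^{\gamma_i}\qquad\forall\,x,z\in\mathcal X,\ \xi\in\Xi.$$

Write

$$\Delta^N_{i,z}:=\hat F_i^N(z)-\hat F_i(z),\qquad \hat\kappa_i^N:=\frac1N\sum_{j=1}^N\kappa_i(\xi^j).$$

For a sequence $Z=(Z^N)$ of real random variables, let

$$\Lambda(t;Z):=\limsup_{N\to\infty}\frac1N\log\mathbb E\big[e^{NtZ^N}\big].$$

**Assumption 2.2.** For each $i=1,\dots,n$:

(a) for every $z\in\mathcal X$, $\Lambda(t;\Delta_{i,z})/t\to0$ as $t\to0$;

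(b) $\Lambda(t;\hat\kappa_i)<\infty$ for some $t>0$.

No uniformity in $z$ is required. In place of Assumption 2.2, Xu (2010) imposes the following, for all $i$ and all $z\in\mathcal X$:

(X1) $\lim_{N\to\infty}\mathbb E[\exp(t\Delta^N_{i,z})]$ exists for every real $t$;

(X2) the moment generating functions of $F_i(z,\xi)-\hat F_i(z)$ and of $\kappa_i(\xi)$ are finite near zero.

For iid samples, (X2) alone implies Assumption 2.2. Indeed, $\Lambda$ is then the logarithm of the moment generating function of one summand. This is finite near zero, and its derivative at zero is the mean of the summand, which vanishes in case (a).

For general samples, (X1) is meant to be the hypothesis of the Gärtner–Ellis theorem, but it lacks the scaling by $N$. The correctly scaled hypothesis, with a limit that is differentiable at zero, implies (a) whenever each $\xi^j$ has the law of $\xi$. To see this, note that Jensen's inequality gives $\Lambda(t;\Delta_{i,z})\ge0=\Lambda(0;\Delta_{i,z})$, so the derivative at zero vanishes. On the role of differentiability at zero, see Ellis (1984). Part (b) is the corresponding form of the moment condition on $\kappa_i$.

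### 2.2. *Exponential rate of convergence*

The only probabilistic input is Chernoff's bound.

**Proposition 2.1.** *Under Assumption 2.2, the following hold.*

(i) *For all $i$, $z\in\mathcal X$ and $\delta>0$, the events $\{|\Delta^N_{i,z}|\ge\delta\}$ are rare.*

(ii) *There is $L>0$ such that the events $\{\hat\kappa_i^N\ge L\}$ are rare for all $i$.*

**Proof.** By Markov's inequality, $\mathrm{Prob}\{tZ^N\ge a\}\le e^{-Na}\,\mathbb E[e^{NtZ^N}]$. Hence the events $\{tZ^N\ge a\}$ are rare whenever $\Lambda(t;Z)<a$. For (i), choose $t>0$ with $\Lambda(\pm t;\Delta_{i,z})<t\delta$. For (ii), choose $t_i>0$ with $\Lambda(t_i;\hat\kappa_i)<\infty$, and then $L>0$ with $\Lambda(t_i;\hat\kappa_i)<t_iL$ for all $i$. □

**Theorem 2.1.** *Let Assumption 2.1 hold. Suppose that Assumption 2.2 holds, or merely statements (i) and (ii) of Proposition 2.1. Then, for every compact set $B\subset\mathcal X\setminus X^*$, the events*

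$$\{\text{problem (1.2) has a solution in }B\}$$

*are rare. In particular, let $x^N$ be solutions of (1.2) that lie in $\mathcal X$ with probability one. Then for every $\epsilon>0$ there are $c(\epsilon),\beta(\epsilon)>0$ such that*

$$\mathrm{Prob}\{d(x^N,X^*)\ge\epsilon\}\le c(\epsilon)e^{-N\beta(\epsilon)}\qquad\text{for all }N\ge1.\tag{2.1}$$

**Proof.** Fix $z\in B$. Since $z\notin X^*$, some $y\in\mathcal K$ satisfies $(y-z)^T\hat F(z)<0$. By continuity of the scalar product, there is $\delta>0$ such that

$$(y-x)^Tv<0\quad\text{whenever}\quad\|x-z\|<\delta\ \text{ and }\ \|v-\hat F(z)\|_\infty<2\delta.\tag{2.2}$$

With $L$ as in Proposition 2.1, choose $r\in(0,\delta]$ such that $Lr^{\gamma_i}\le\delta$ for all $i$. Put

$$U_z:=\{x\in\mathcal X:\|x-z\|<r\},\qquad A_z^N:=\bigcup_{i=1}^n\Big(\{|\Delta^N_{i,z}|\ge\delta\}\cup\{\hat\kappa_i^N\ge L\}\Big).$$

The events $A_z^N$ are rare. Outside $A_z^N$, Assumption 2.1 gives, for all $x\in U_z$ and all $i$,

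$$|\hat F_i^N(x)-\hat F_i(z)|\le\hat\kappa_i^N\|x-z\|^{\gamma_i}+|\Delta^N_{i,z}|<2\delta.\tag{2.3}$$

Then $(y-x)^T\hat F^N(x)<0$ by (2.2). Thus, outside $A_z^N$, no point of $U_z$ solves (1.2).

By compactness, finitely many sets $U_{z_1},\dots,U_{z_p}$ cover $B$. Problem (1.2) can therefore have a solution in $B$ only on $A^N_{z_1}\cup\dots\cup A^N_{z_p}$, and these events are rare. For (2.1), take $B=\{x\in\mathcal X:d(x,X^*)\ge\epsilon\}$. □

**Remark 2.1.** The hypotheses enter only through the following property: for each $z$ and $\delta$, there is $r>0$ such that, outside rare events, $\|\hat F^N(x)-\hat F(z)\|_\infty<2\delta$ for all $x\in U_z$. Suppose that $\hat F$ is continuous on $\mathcal X$, as it is under Assumption 2.1 and (X2). By the triangle inequality, the property then holds whenever the events $\{\sup_{\mathcal X}\|\hat F^N-\hat F\|\ge\delta\}$ are rare for every $\delta>0$. So the argument also covers every sampling scheme for which the uniform estimate used in the original proof is valid.

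### 2.3. *The sampling condition*

In both examples below, each $\xi^j$ has the law of $\xi$, and Assumption 2.1, (X1) and (X2) hold. Thus all the printed hypotheses of Xu (2010, Theorem 2.1) are satisfied. In both, (2.1) fails. The first example satisfies Assumption 2.2(b) and the second satisfies Assumption 2.2(a), so neither part of that assumption can be omitted. Since $n=1$, we drop the index $i$.

**Example 2.1.** Let $\mathcal K=\mathcal X=[-1,1]$ and $F(x,\xi)=x-\xi$, where $\xi=\pm1$ with equal probabilities. Take $\xi^j=\xi^1$ for all $j$. We may take $\kappa\equiv1$ and $\gamma=1$, and $\mathbb E[\exp(t\Delta_z^N)]=\cosh t$ for all $N$ and $z$. We have $X^*=\{0\}$, while $x^N=\xi^1$ solves (1.2). Hence $d(x^N,X^*)=1$ for every $N$.

The next example shows that correcting the scaling in (X1) is not enough, even when the resulting limit is smooth.

**Example 2.2.** Let $\mathcal K=\mathcal X=[0,1]$. For $l=1,2,\dots$, define

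$$b_l(x):=\max\{0,\,1-|2^{l+1}x-3|\}.$$

These functions are positive on the disjoint intervals $(2^{-l},2^{1-l})$, and $b_l$ equals $1$ at $z_l:=3\cdot2^{-l-1}\le3/4$.

Let $\xi=(\nu,\sigma)$, where $\mathrm{Prob}\{\nu=l\}=Ce^{-3^l}$ with a normalizing constant $C$, and $\sigma$ is an independent fair sign. Set

$$F(x,\xi):=-1+\sigma b_\nu(x).$$

Then $\hat F\equiv-1$ and $X^*=\{1\}$. Assumption 2.1 holds with $\gamma=1$ and $\kappa=2^{\nu+1}$. Condition (X2) holds because $F$ is bounded and $\sum_l\exp(t2^{l+1}-3^l)<\infty$ for all $t$.

Draw $(\nu,\sigma)$ once, and let

$$\xi^j:=\begin{cases}(\nu,\sigma),&j\le4^\nu,\\(\nu,(-1)^j\sigma),&j>4^\nu.\end{cases}$$

Each $\xi^j$ has the law of $\xi$. Fix $z\in[0,1]$. If $b_l(z)>0$ for some $l$, then this $l$ is unique and $N|\Delta_z^N|\le4^l+1$ for every outcome. Otherwise $\Delta_z^N=0$. So (X1) holds with limit $1$, and $\Lambda(\cdot\,;\Delta_z)\equiv0$.

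Let $x^N$ be the smallest solution of (1.2). It exists because the solution set is closed and contains $1$. If $N=4^l$ and $(\nu,\sigma)=(l,1)$, then $\hat F^N(z_l)=0$, so $x^N\le3/4$. Therefore

$$\mathrm{Prob}\{d(x^N,X^*)\ge1/4\}\ge\tfrac C2\,e^{-3^l}\qquad\text{for }N=4^l.$$

Since $3^l/4^l\to0$, no bound of the form (2.1) holds, even for large $N$. The same events show that the uniform estimate in Xu (2010, Proposition 2.4) fails for this sample.

### 2.4. *Independent sampling*

For iid samples, each neighborhood can be excluded by a single scalar inequality, and the Hölder condition is unnecessary. This variant is the closest to Wald's argument.

**Proposition 2.2.** *Let the sample be iid with the law of $\xi$, and let $B\subset\mathcal K\setminus X^*$ be nonempty and compact. Suppose that $h(\xi):=\sup_{x\in B}\|F(x,\xi)\|$ satisfies $\mathbb E[e^{th(\xi)}]<\infty$ for some $t>0$. Then the events that (1.2) has a solution in $B$ are rare.*

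**Proof.** For $z\in B$, choose $y\in\mathcal K$ with $(y-z)^T\hat F(z)<0$. For $0<r\le1$, let

$$g_r(\xi):=\sup\{(y-x)^TF(x,\xi):x\in B,\ \|x-z\|<r\}.$$

This function is measurable, since the supremum may be taken over a countable dense subset. Also $|g_r|\le(\|y-z\|+1)h$, and $g_r(\xi)\to(y-z)^TF(z,\xi)$ as $r\downarrow0$. By dominated convergence, we can fix $r$ with $\mathbb E[g_r]<0$.

The moment generating function of $g_r$ is finite near zero and has a negative derivative at zero. Hence $\rho:=\mathbb E[e^{\tau g_r}]<1$ for some $\tau>0$. A solution $x\in B$ of (1.2) with $\|x-z\|<r$ forces $\sum_{j=1}^Ng_r(\xi^j)\ge0$. By Markov's inequality, this has probability at most $\rho^N$. Finitely many of these neighborhoods cover $B$. □

## 3. Application to Complementarity Problems and Stochastic Constraints

For $\mathcal K=\mathbb R^n_+$, problem (1.1) is the complementarity problem

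$$x\ge0,\qquad\hat F(x)\ge0,\qquad x^T\hat F(x)=0.$$

Theorem 2.1 and Proposition 2.2 apply to it under their stated hypotheses, without a reformulation as nonsmooth equations.

Next, consider the program

$$\min_{u\in\mathbb R^q}\ \mathbb E[f_0(u,\xi)]\quad\text{s.t.}\quad\mathbb E[f_i(u,\xi)]\le0\ \ (1\le i\le s),\quad\mathbb E[f_i(u,\xi)]=0\ \ (s<i\le m),\tag{3.1}$$

where each $f_i$ is continuously differentiable in $u$ and measurable in $\xi$. Its SAA replaces each expectation by a sample average. A Karush–Kuhn–Tucker (KKT) pair $(u,\mu)$ consists of a stationary point and a corresponding multiplier vector.

**Corollary 3.1.** *Let the sample be iid with the law of $\xi$. Suppose that, for every $R>0$ and $i=0,\dots,m$, the random variable*

$$\sup_{\|u\|\le R}\big(|f_i(u,\xi)|+\|\nabla_uf_i(u,\xi)\|\big)$$

*has a finite moment generating function near zero. If a compact set $B\subset\mathbb R^{q+m}$ contains no KKT pair of (3.1), then the events that it contains a KKT pair of the SAA program are rare.*

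**Proof.** Put $\mathcal K:=\mathbb R^q\times\mathbb R^s_+\times\mathbb R^{m-s}$ and

$$F((u,\mu),\xi):=\Big(\nabla_uf_0(u,\xi)+\sum_{i=1}^m\mu_i\nabla_uf_i(u,\xi),\,-f_1(u,\xi),\dots,-f_m(u,\xi)\Big).$$

By dominated convergence, gradients commute with expectations. The KKT pairs of the two programs are therefore the solutions of (1.1) and (1.2), respectively. If $B\cap\mathcal K$ is empty, there is nothing to prove. Otherwise, $\sup_{B\cap\mathcal K}\|F(\cdot,\xi)\|$ is at most a constant times the maximum of the $m+1$ variables in the hypothesis, for some $R$. Proposition 2.2 then applies to the compact set $B\cap\mathcal K$. □
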